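# Exact Direct and Converse Exponents in Estimating Signals with Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-sparse vector of dimension $N\gg k$ is observed in white Gaussian noise of variance $\sigma^2/\log(N/k)$. Takeuchi proved that the square error vanishes below one noise threshold. Above a second threshold it cannot be reduced from the signal power, provided $k$ is a small enough power of $N$. This paper replaces both statements with exact exponents. For every noise level, every distribution of the non-zero elements, and every diverging $k=o(N)$, it determines the reliability function and the strong converse exponent of the square error. Each has two speeds, $k$ and $k\log(N/k)$. At the faster speed, firm thresholding attains the reliability function, whereas the posterior mean estimator can fail to do so. For finite alphabets, the paper also finds the reliability function at vanishing error levels, and the exact polynomial convergence rate of the minimum mean square error in both of Takeuchi's regimes.

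## I. Introduction

### A. Motivation

Consider a $k$-sparse vector $\boldsymbol x\in\mathbb R^N$ observed through the additive white Gaussian noise channel

$$
\boldsymbol y=\boldsymbol x+\boldsymbol\omega,\qquad \boldsymbol\omega\sim\mathcal N\big(\boldsymbol 0,(\sigma^2/L)\boldsymbol I_N\big),\qquad L=\log(N/k).\tag{1}
$$

The support is uniform over the sets of size $k$, and the non-zero elements are independent copies of a random variable $U\ne0$. Let $u_{\min}$ and $u_{\max}$ be the essential infimum and supremum of $|U|$. The *square error* of an estimator is $k^{-1}\|\boldsymbol x-\hat{\boldsymbol x}\|_2^2$. All limits are taken as $N/k\to\infty$, with $\sigma^2$ and the law of $U$ fixed.

Takeuchi [1] studied this problem for $U$ uniform on a finite alphabet and $\log k/\log N\to\gamma<1$. His direct theorem says that the maximum likelihood (ML) estimator has vanishing mean square error if $\sigma^2<u_{\min}^2/2$. His converse theorem says that no estimator asymptotically improves on $\hat{\boldsymbol x}=\boldsymbol0$ if $\sigma^2>u_{\max}^2/2$. The converse needs $\gamma$ to be below a bound that is less than $1/2$ and tends to zero at the threshold. Between the thresholds, [1] gives only the performance of the separable Bayesian estimator, taken from [2].

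The location of the transition is well understood from related problems. It is the threshold of minimax theory for sparse vectors [3]. All-or-nothing transitions were studied in [4], [5], and staircase limits in [6]. The minimax Hamming and estimation risks over vectors with at most $k$ non-zero elements were evaluated in [7], [8]. Abraham, Castillo, and Roquain [9] found the sharp multiple-testing risk for arbitrary amplitudes. For exactly $k$ equal non-zero elements, Butucea et al. [10] proved that selecting the $k$ largest observations attains the Bayes Hamming risk within a factor of two. Liang and Han [11] bounded the additive cost of using separable estimators.

These results describe the expected or typical loss. They do not determine how unlikely an atypical square error can be made. This paper answers that question, using the excess-distortion criterion familiar from source coding [12] and parameter modulation [13].

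The direct part rests on a deterministic inequality for the firm thresholding of Gao and Bruce [14]. The converse part converts an arbitrary estimator into a short list of positions. A change of measure in the spirit of [15] then bounds the probability that the list contains any given group of non-zero elements. This is a joint-probability counterpart of the false-negative bound in [9, Theorem 3].

### B. Contributions

Taking infima over all estimators, define

$$
P_{\rm e}(D)=\inf\mathbb P\big(\|\boldsymbol x-\hat{\boldsymbol x}\|_2^2>kD\big),\quad P_{\rm c}(D)=1-P_{\rm e}(D),\quad \mathrm{mmse}=\inf\frac{\mathbb E\|\boldsymbol x-\hat{\boldsymbol x}\|_2^2}{k}.\tag{2}
$$

Put $\tau=\sqrt{2\sigma^2}$, $v=u_{\min}/\tau$, and $w=u_{\max}/\tau$. The law of $U$ is arbitrary unless stated otherwise. When its support $\mathcal U$ is finite, $\tau d$ denotes the minimum distance in $\mathcal U$, with $d=\infty$ for a single point.

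Let $V=U^2$ if $|U|<\tau$ and $V=0$ if $|U|>\tau$. If $|U|=\tau$, a fair coin chooses between these values. Write $V_{\min}$ and $V_{\max}$ for the essential infimum and supremum of $V$, and let

$$
D_*=\mathbb E[V],\qquad I(D)=\sup_{\lambda\in\mathbb R}\big\{\lambda D-\log\mathbb E[e^{\lambda V}]\big\}.\tag{3}
$$

Finally, let $\mathcal Z$ be the union of $\{0\}$ and the support of $U^2$. Define $E$ as the **linear interpolation of $g(z)=(\sqrt z/\tau-1)_+^2$ through the points of $\mathcal Z$**.

**Theorem 1 (Reliability function).** Let $k\to\infty$.

(a) If $D>D_*$ and $D\neq V_{\max}$, then $-k^{-1}\log P_{\rm e}(D)\to I(D)\in(0,\infty]$.

(b) If $0<D<u_{\max}^2$, then $-(kL)^{-1}\log P_{\rm e}(D)\to E(D)$. Moreover, for all $N>k\ge1$,

$$
P_{\rm e}(D)\le\exp\Big\{-k\big(\sqrt{LE(D)}-\sqrt2\big)_+^2\Big\}.\tag{4}
$$

(c) Let $\mathcal U$ be finite. If $D\to0$, $kD\to\infty$, and $L^{-1}\log(1/D)\to\beta<\infty$, then

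$$
-\frac{\tau^2\log P_{\rm e}(D)}{kDL}\to\Theta(\beta)=\min\left\{\frac{[(v-\sqrt{1+\beta})_+^2-\beta]_+}{v^2},\ \Big(1-\frac{2\sqrt\beta}{d}\Big)_+\right\}.\tag{5}
$$

**Theorem 2 (Strong converse exponent).** Let $k\to\infty$.

(a) If $0<D<D_*$ and $D\ne V_{\min}$, then $-k^{-1}\log P_{\rm c}(D)\to I(D)\in(0,\infty]$.

(b) If $\sigma^2>u_{\max}^2/2$ and $0<D<u_{\min}^2$, then

$$
-\frac{\log P_{\rm c}(D)}{kL}\to\Big(1-\frac{D}{u_{\min}^2}\Big)(1-w)^2 .
$$

For a finite alphabet, these theorems give a finite positive exponent, at the appropriate speed, for every $D\in(0,u_{\max}^2)$ other than $V_{\min}$, $D_*$, and $V_{\max}$. For $D\ge u_{\max}^2$, the zero estimator gives $P_{\rm e}(D)=0$.

As an example, take $U$ uniform on $\{1,3\}$ and $\sigma^2=2$, which neither main theorem of [1] covers. Then $D_*=1/2$. For $0<D<1$, the exponent at speed $k$ is $\log2+D\log D+(1-D)\log(1-D)$. For $1<D<9$, the exponent at speed $kL$ is $(D-1)/32$.

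The next theorem concerns the mean, which is the criterion of [1]. It allows bounded $k$.

**Theorem 3 (Mean square error).**

(a) For every $\sigma^2>0$, $\mathrm{mmse}\to D_*$.

(b) Let $\mathcal U$ be finite, $\sigma^2<u_{\min}^2/2$, and $\log k/\log N\to\gamma<1$. Put $c=(1-\gamma)^{-1/2}$. Then $\mathrm{mmse}=(N/k)^{-\min\{e_1,d^2/4\}+o(1)}$, where

$$
e_1=\begin{cases}(v-1/v)^2/4,& v\le(1+\sqrt\gamma)c,\\ (v-c)^2,&(1+\sqrt\gamma)c\le v\le2c,\\ v^2/2-c^2,& v\ge2c.\end{cases}\tag{6}
$$

(c) Let $\mathcal U$ be finite and $\sigma^2>u_{\max}^2/2$. Then $\mathbb E[U^2]-\mathrm{mmse}=(N/k)^{-e_2+o(1)}$, where

$$
e_2=\begin{cases}1-2w^2,&w^2\le1/3,\\(1/w-w)^2/4,&1/3\le w^2<1.\end{cases}\tag{7}
$$

Part (a) removes the restriction on $\gamma$ in [1] and closes the gap between its thresholds. This limit is what [2], [6], [9] lead one to expect, and its achievability is due to [2], apart from the half-weight term that $D_*$ requires when $|U|$ has an atom at $\tau$. The main contribution here is the exponents.

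Parts of (6) also have precedents. Its first branch is the exponent of the Hamming risk in [7], [8], and its first breakpoint is the exact-recovery threshold [7], [10]. For $\gamma=0$, it reduces to the reliability function of orthogonal signals [16, Ch. 8].

### C. Organization

Section II proves achievability in all three theorems, and Section III proves the matching converses. Section IV compares the optimal exponents with those of the estimators considered in [1]. Section V lists what remains open. Technical proofs are collected in the appendices.

### D. Notation

We write $(a)_+=\max\{a,0\}$ and $\mathcal E=\|\boldsymbol x-\hat{\boldsymbol x}\|_2^2$. The non-zero elements are labeled so that $x_{s_i}=U_i$, where $(s_1,\dots,s_k)$ is a uniform ordered tuple of distinct positions, independent of $\boldsymbol U=(U_1,\dots,U_k)$. The other positions are called *null*.

**All proofs take $\tau=1$**, which amounts to dividing $\boldsymbol y$ by $\tau$. A noise sample $\omega$ then has density $\phi(y)=\sqrt{L/\pi}\,e^{-Ly^2}$, and

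$$
\mathbb P(|\omega|\ge z)\le e^{-Lz^2}\qquad(z\ge0).\tag{8}
$$

For $L\ge1$, $0\le z\le R$, and $|y|\le z+1/L$, we also have

$$
L^{-1}\phi(y)\ge C_RL^{-1/2}e^{-Lz^2},\qquad C_R=e^{-2R-1}/\sqrt\pi .\tag{9}
$$

Hence the right side of (9) is a lower bound on the probability that $\omega$ falls in any interval of length at least $1/L$ at distance at most $z$ from the origin.

## II. Direct Part

### A. Thresholding Estimators

For $\theta\in(0,1)$, define the firm and the clipped hard thresholding functions

$$
f_\theta(y)=\operatorname{sgn}(y)\min\Big\{|y|,\frac{(|y|-1)_+}{\sqrt\theta}\Big\},\qquad f_{\rm H}(y)=\operatorname{sgn}(y)\min\{|y|,w\}\,1(|y|>1).\tag{10}
$$

Both are applied element by element.

**Lemma 1.** For all real $u$ and $y$, we have $\theta f_\theta(y)^2\le(y^2-1)_+$ and

$$
\theta\{u-f_\theta(y)\}^2-(y-u)^2\le\max\{0,\ \theta u^2-g(u^2)\}.\tag{11}
$$

*Proof.* The first claim follows from $(|y|-1)_+^2\le(y^2-1)_+$.

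If $|y|\le1$, then $f_\theta(y)=0$ and $(y-u)^2\ge g(u^2)$, so (11) holds. If $|y|\ge(1-\sqrt\theta)^{-1}$, then $f_\theta(y)=y$, and the left side of (11) is non-positive. On each of the two remaining intervals, $f_\theta$ has slope $\theta^{-1/2}$, so the terms in $y^2$ cancel. The left side is therefore affine there, and (11) follows from its validity at the endpoints. ∎

**Lemma 2.** Let $r_1,\dots,r_N\ge0$ satisfy $\sum_ne^{-Lr_n^2}\le\Lambda$. Then, for $z>0$,

$$
\mathbb P\Big(\sum_n(\omega_n^2-r_n^2)_+>z\Big)\le\exp\big\{-(\sqrt{Lz}-\sqrt\Lambda)_+^2\big\}.
$$

**Lemma 3.** For the estimator $f_{\rm H}$, we have $k^{-1}\mathbb E[\mathcal E]\to D_*$, and $Z=\mathcal E$ satisfies

$$
k^{-1}\log\mathbb E[e^{\lambda Z}]\to\log\mathbb E[e^{\lambda V}]\quad\text{for every }\lambda\in\mathbb R.\tag{12}
$$

*Proof of Lemmas 2 and 3.* See Appendix A. ∎

The limit in (12) is finite and differentiable on $\mathbb R$. If $k\to\infty$, the Gärtner–Ellis theorem [17, Theorem 2.3.6] therefore shows that, for any $Z$ satisfying (12), $Z/k$ obeys the large deviation principle with speed $k$ and rate function $I$. This function is convex, zero only at $D_*$, finite and continuous on $(V_{\min},V_{\max})$, and infinite outside $[V_{\min},V_{\max}]$. Thus (12) implies

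$$
\begin{aligned}-k^{-1}\log\mathbb P(Z>kD)&\to I(D)&&(D>D_*,\ D\ne V_{\max}),\\ -k^{-1}\log\mathbb P(Z\le kD)&\to I(D)&&(D<D_*,\ D\ne V_{\min}).\end{aligned}\tag{13}
$$

Lemma 3 and (13) prove achievability in part (a) of all three theorems.

### B. Achievability in Theorems 1 and 2

*Theorem 1(b).* Assume $E(D)>0$, as otherwise there is nothing to prove. Let $z_-\le D\le z_+$ be the nearest points of $\mathcal Z$ on either side of $D$. Let $z\mapsto\theta z-\mu$ be the line through $(z_\pm,g(z_\pm))$, or the tangent to $g$ if $z_-=z_+$.

The function $g$ is convex, with derivative $(1-z^{-1/2})_+<1$. Hence $\theta z-\mu\le g(z)$ on $\mathcal Z$. In particular $\mu\ge0$, and $E(D)=\theta D-\mu>0$ gives $\theta\in(0,1)$. Summing Lemma 1 over positions, we find that $f_\theta$ satisfies

$$
\theta\mathcal E\le k\mu+\sum_{n:x_n\ne0}\omega_n^2+\sum_{n:x_n=0}(\omega_n^2-1)_+ .
$$

If $\mathcal E>kD$, the two sums together exceed $kE(D)$. Conditioning on $\boldsymbol x$ and applying Lemma 2 with $\Lambda=k+Ne^{-L}=2k$ proves (4).

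*Theorem 1(c).* Assume $\Theta(\beta)>0$. Put $b=L^{-1}\log(1/D)$ and $\theta=\Theta(b)$, so that $\theta\to\Theta(\beta)$. Let $r_0=\sqrt{1+b}$ and $r_u=\sqrt b$ for $u\in\mathcal U$. For $u\in\mathcal U\cup\{0\}$, define

$$
\psi_u(y)=\sqrt{\{(y-u)^2-r_u^2\}_+}.
$$

Once $\theta>0$, the intervals $[u-r_u,u+r_u]$ are disjoint. Take two distinct points with $r_u\ge r_{u'}=\sqrt b$, and let $\Delta=|u-u'|$. The function $\psi_u+\psi_{u'}$ is concave on the gap between their intervals and grows as $y$ moves away from the gap. Its minimum is thus at an endpoint of the gap.

The squared values at the endpoints are $(\Delta-r_u)^2-r_{u'}^2$ and $(\Delta-r_{u'})^2-r_u^2$. The second exceeds the first by $2(r_u-r_{u'})(\Delta-r_u-r_{u'})\ge0$. Consequently,

$$
\frac{\{\psi_u(y)+\psi_{u'}(y)\}^2}{\Delta^2}\ge\Big(1-\frac{r_u+r_{u'}}\Delta\Big)\Big(1-\frac{r_u-r_{u'}}\Delta\Big)\ge\theta .
$$

The last step holds because the product is non-decreasing in $\Delta$, while $\Delta\ge v$ if $u=0$ and $\Delta\ge d$ otherwise.

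It follows that the intervals with centers $u$ and radii $\psi_u(y)/\sqrt\theta$ intersect pairwise. Their largest left endpoint $f(y)$ lies in all of them. The estimator $\hat x_n=f(y_n)$ therefore satisfies $\theta\mathcal E\le\sum_n(\omega_n^2-r_{x_n}^2)_+$. Lemma 2 with $\Lambda=2kD$ gives

$$
P_{\rm e}(D)\le\exp\big\{-kD(\sqrt{L\theta}-\sqrt2)_+^2\big\}.
$$

*Theorem 2(b).* Use $f_{\rm H}$. Fix $\delta\in(0,D/v^2)$ and $\epsilon>0$, and let $m=\lceil(1-D/v^2+\delta)k\rceil$. Consider the following independent events.

- For each $i\le m$: $|U_i|\ge w-\epsilon$ and $\operatorname{sgn}(U_i)y_{s_i}>1$. By (9), each has probability at least $e^{-L\{(1-w+\epsilon)^2+o(1)\}}$.
- For each $i>m$: $|U_i|\le v+\epsilon$ and $|y_{s_i}|\le1$. Each has probability bounded away from zero.
- The null positions contribute at most $\epsilon k$ to $\mathcal E$. Their mean contribution is $o(k)$ by Appendix A, so this probability tends to one.

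On their intersection,

$$
\mathcal E/k\le\epsilon^2+(D/v^2-\delta)(v+\epsilon)^2+\epsilon,
$$

which is at most $D$ for small $\epsilon$. Letting $\epsilon\to0$ and then $\delta\to0$ gives the stated exponent.

### C. Achievability in Theorem 3

*Part (b).* Select the $k$ positions with the largest $|y_n|$, as in [10]. Round these observations to the nearest point of $\mathcal U$, and output zero elsewhere. If $X$ non-zero elements are not selected, then

$$
\mathcal E\le2w^2X+4w^2\,|\{i:|\omega_{s_i}|\ge d/2\}|.
$$

The last count has mean at most $ke^{-Ld^2/4}$. We bound $\mathbb E[X]$ in two ways.

First, for any $z$, $X$ is at most the number of non-zero elements with $|y_n|\le z$ plus the number of nulls with $|y_n|>z$. Indeed, if an observation above $z$ in magnitude is not selected, all $X$ selected nulls are above $z$ in magnitude. Taking $z=(v+1/v)/2$ and using (8) gives $\mathbb E[X]\le2ke^{-L(v-1/v)^2/4}$.

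Second, an element is missed only if some null has larger magnitude. Gallager's device $\min\{1,a\}\le a^\rho$ for $\rho\in[0,1]$ [16] and a Gaussian integral give

$$
\mathbb E[X]/k\le\mathbb E\min\{1,Ne^{-Ly_{s_1}^2}\}\le N^\rho e^{-Lv^2\rho/(1+\rho)}.
$$

Since $L^{-1}\log N\to c^2$, the choice $\rho=\min\{1,v/c-1\}$ gives the last two branches of (6).

*Part (c).* Changing signs if necessary, assume $w\in\mathcal U$. Let $z=\min\{2w,(w+1/w)/2\}>w$. The estimator $\hat x_n=\kappa1(y_n>z)$ has mean square error $\mathbb E[U^2]-2\kappa m_1+\kappa^2m_2$, where

$$
\begin{aligned}m_1&=\mathbb E[U1(U+\omega>z)]=e^{-L\{(z-w)^2+o(1)\}},\\ m_2&=\mathbb P(U+\omega>z)+(e^L-1)\mathbb P(\omega>z)\le e^{-L(z-w)^2}+e^{L(1-z^2)}.\end{aligned}
$$

The formula for $m_1$ holds because the term $U=w$ dominates the others exponentially. Taking $\kappa=m_1/m_2$ gives $\mathbb E[U^2]-\mathrm{mmse}\ge m_1^2/m_2$. The exponent of this ratio is at most

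$$
\max\{(z-w)^2,\ 2(z-w)^2+1-z^2\}=e_2 .
$$

## III. Converse Part

### A. Proof Overview

Sections III-B and III-C show that non-zero elements observed below the threshold are effectively erased, even when the erasure pattern is very unlikely. This yields every converse at fixed $D$, as well as Theorem 3(a). Section III-D handles vanishing errors by making two signal values indistinguishable on a random set of positions. Section III-E treats the high noise regime.

### B. Hypothesis Testing

Fix $D>0$ and any estimator, and let $K=k(1+DL^2)$. Define the list $\mathcal T=\{n:|\hat x_n|>1/L\}$ if this set has at most $K$ elements, and $\mathcal T=\emptyset$ otherwise. Put

$$
H_i=1(s_i\in\mathcal T),\qquad W_i=(|U_i|-1/L)_+^2 .
$$

If $\mathcal E\le kD$, at most $kDL^2$ nulls have $|\hat x_n|>1/L$, so the first case in the definition of $\mathcal T$ applies. Therefore

$$
\mathcal E\le kD\quad\Longrightarrow\quad\mathcal E\ge\sum_{i=1}^kW_i(1-H_i).\tag{14}
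$$

For large $L$, let $t=1-L^{-3/4}$ and $\mathcal J=\{i:|y_{s_i}|\le t\}$. Define

$$
p(u)=\mathbb P(|u+\omega|\le t),\qquad \xi(u)=\eta e^{-L(|u|-t)^2},\qquad\eta=\frac{Ke^{Lt^2}}{N-k+1}.
$$

Since $L(1-t^2)\ge L^{1/4}$, we have $\eta=O(L^2e^{-L^{1/4}})$. In particular, $\eta\sqrt L\to0$.

The next lemma tests the true model against the model in which a given group of non-zero elements is absent.

**Lemma 4.** For all $\mathcal B\subseteq J\subseteq\{1,\dots,k\}$,

$$
\mathbb P(\mathcal J=J,\ H_i=1\ \forall i\in\mathcal B\mid\boldsymbol U)\le\prod_{i\in\mathcal B}\xi(U_i)\prod_{i\in J\setminus\mathcal B}p(U_i)\prod_{i\notin J}\{1-p(U_i)\}.
$$

*Proof.* See Appendix B. ∎

### C. Square Error

Let $h(u)=\min\{1,1-p(u)+\xi(u)\}$ and $Z_R=\sum_{i\in\mathcal J}U_i^21(|U_i|\le R)$.

**Lemma 5.** Fix $D,R,\delta>0$. For all sufficiently large $L$, every estimator and every $\lambda\ge0$ satisfy

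$$
\mathbb P(\mathcal E\le kD)\le e^{\lambda kD}\Big(\mathbb E\big[h(U_1)+\{1-h(U_1)\}e^{-\lambda W_1}\big]\Big)^k,\tag{15}
$$

$$
k^{-1}\mathbb E[\mathcal E]\ge\mathbb E\big[\{1-h(U_1)\}\min\{W_1,D\}\big],\tag{16}
$$

$$
\mathbb P(\mathcal E>kD)\ge\tfrac12\mathbb P\big(Z_R>k(D+\delta)\big).\tag{17}
$$

*Proof.* See Appendix B. ∎

Since $\sqrt L(1-t)\to0$, both $p(u)$ and $1-h(u)$ tend to $1$, $1/2$, or $0$ according as $|u|<1$, $|u|=1$, or $|u|>1$. We can now prove five of the converses.

*Theorem 3(a).* With $D=1$, the right side of (16) tends to $\mathbb E[V]$ by bounded convergence.

*Theorem 2(a).* For fixed $\lambda$, the expectation in (15) tends to $\mathbb E[e^{-\lambda V}]$. Optimizing over $\lambda\ge0$ gives $I(D)$, because $D<\mathbb E[V]$.

*Theorem 2(b).* Here $w<t$ for large $L$, so (8) gives $h(U_1)\le(1+\eta)e^{-L(t-w)^2}$. Also $W_1\ge(v-1/L)^2$. With $\lambda=L(1-w)^2/v^2$, the expectation in (15) is at most $e^{-L\{(1-w)^2-o(1)\}}$, which proves the claim.

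*Theorem 1(a).* Only $D<V_{\max}$ needs a converse. The variable $Z_2$ is a sum of $k$ i.i.d. terms that are bounded by $4$ and converge in distribution to $V$. Hence it satisfies (12). By (13) and (17),

$$
\limsup\{-k^{-1}\log P_{\rm e}(D)\}\le I(D+\delta)
$$

for small $\delta$. Now let $\delta\to0$.

*Theorem 1(b).* Let $\nu$ be a finitely supported probability measure on $\mathcal Z$ with mean larger than $D$. For each $z>0$ in its support, reserve $\lfloor k\nu(z)\rfloor$ labels. Require each of them to satisfy $\big||U_i|-\sqrt z\big|<\epsilon$ and $i\in\mathcal J$.

These requirements are independent. By (9), each has probability at least

$$
\exp\big[-L\{(\sqrt z+\epsilon-1)_+^2+o(1)\}\big].
$$

For small $\epsilon,\delta$ and large $R,k$, together they imply $Z_R>k(D+\delta)$. Applying (17) and letting $\epsilon\to0$ gives

$$
\limsup\Big\{-\frac{\log P_{\rm e}(D)}{kL}\Big\}\le\sum_z\nu(z)g(z).
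$$

To choose $\nu$, start from the measure on $\{z_-,z_+\}$ with mean $D$, and mix in a small mass at a point of $\mathcal Z$ above $D$. Such a point exists because $D<u_{\max}^2$. As that mass tends to zero, the right side tends to $E(D)$.

### D. Vanishing Square Error

Let $\mathcal U$ be finite. Take distinct $u\in\mathcal U\cup\{0\}$ and $u'\in\mathcal U$, and put $\Delta=|u-u'|$. For fixed $z\in[0,\Delta]$, let $\mathcal I$ be an interval of length $1/L$ containing the point at distance $z$ from $u$ toward $u'$. By (9),

$$
q=\frac1L\min_{y\in\mathcal I}\phi(y-u)=e^{-L\{z^2+o(1)\}},\qquad \bar q=\frac1L\min_{y\in\mathcal I}\phi(y-u')=e^{-L\{(\Delta-z)^2+o(1)\}}.
$$

We use the standard splitting of two densities into a common part and residuals. Choose $q'\le\bar q$. Independently, *mark* each position of value $u$ with probability $q$, and each position of value $u'$ with probability $q'$. Marked positions have outputs uniform on $\mathcal I$. Unmarked positions have the residual densities that reproduce the channel (1).

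Let $A$ and $B$ count the marked positions of value $u'$ and $u$, respectively. Let $\mathcal G$ consist of $\boldsymbol y$, the marked set, $A$, and all unmarked elements of $\boldsymbol x$.

**Lemma 6.** Every estimator satisfies $\mathbb E[\mathcal E\mid\mathcal G]\ge\frac12\Delta^2\min\{A,B\}$. If $A\ge1$, it also satisfies

$$
\mathbb P\Big(\mathcal E\ge\Delta^2A\Big(1-\frac{4A}{A+B}\Big)\ \Big|\ \mathcal G\Big)\ge\frac12 .
$$

*Proof.* See Appendix C. ∎

*Theorem 1(c).* We use two choices:

- $u=0$, $|u'|=v$, and $r=\sqrt{1+\beta}$;
- a closest pair $u,u'\in\mathcal U$ and $r=\sqrt\beta$.

The second is needed only if $\beta>0$ and $d<\infty$, since otherwise the first term in (5) attains the minimum. Thus $r>0$ in both cases.

Take $z<\min\{r,\Delta\}$, $m=\lceil(1+\epsilon)kD/\Delta^2\rceil$, and $q'=\min\{\bar q,m/k\}$. Note that $m/k\to0$ and $m/k=e^{-L\{\beta+o(1)\}}$. The count $A$ is binomial with $k$ trials and success probability $q''=q'\mathbb P(U=u')$. Hence

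$$
\mathbb P(A=m)\ge(kq''/m)^me^{-2m}=\exp\big\{-mL\big([(\Delta-z)^2-\beta]_++o(1)\big)\big\}.
$$

Given $A=m$, the count $B$ is binomial with mean $me^{L\{r^2-z^2+o(1)\}}$, so $B/m\to\infty$ in probability. By Lemma 6, $\mathcal E>kD$ then has conditional probability at least $1/2-o(1)$.

Letting $\epsilon\to0$ and $z\uparrow\min\{r,\Delta\}$ bounds the upper limit of the left side of (5) by $[(\Delta-r)_+^2-\beta]_+/\Delta^2$. The two choices give the two terms of $\Theta(\beta)$.

*Theorem 3(b).* Take $u=0$, $|u'|=v$, and $q'=\bar q$. Then $A$ and $B$ are independent binomials with means

$$
a=ke^{-L\{(v-z)^2+o(1)\}},\qquad b=ke^{L\{1-z^2+o(1)\}}.
$$

The Paley–Zygmund inequality gives $\mathbb P(A>a/2)\ge a^2/\{4(a+a^2)\}\ge\min\{1,a\}/8$. On this event, $A\ge\max\{1,a\}/2$, since $A$ is an integer. The same holds for $B$. Considering separately whether $a$ and $b$ exceed $1$, we obtain

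$$
\mathbb E\min\{A,B\}\ge\tfrac1{128}\min\{a,b,ab\}.
$$

Since $k=e^{L\{c^2-1+o(1)\}}$, Lemma 6 bounds the exponent of $\mathrm{mmse}$ by

$$
\max\{(v-z)^2,\ z^2-1,\ (v-z)^2+z^2-c^2\}.
$$

The choices $z=(v+1/v)/2$, $z=c$, and $z=v/2$ give the three branches of (6). Here we use that $(v+1/v)/2\le c$ exactly when $v\le(1+\sqrt\gamma)c$.

If $d<\infty$, reveal the support and take a closest pair $u,u'\in\mathcal U$. Every real $f$ satisfies $(u-f)^2+(u'-f)^2\ge d^2/2$, so

$$
\mathrm{mmse}\ge\frac{d^2}2\int\min\{\mathbb P(U=u)\phi(y-u),\ \mathbb P(U=u')\phi(y-u')\}\,dy.\tag{18}
$$

Applying (9) at the midpoint shows that this is at least $e^{-L\{d^2/4+o(1)\}}$.

### E. High Noise Regime

*Theorem 3(c).* We use the block prior, as in [9], [10]. Draw a uniform partition of the positions into $k$ blocks of sizes $\lfloor N/k\rfloor$ or $\lceil N/k\rceil$, and choose one position uniformly in each block. The resulting support is uniform. Revealing the partition cannot increase $\mathrm{mmse}$, and it makes the blocks independent.

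Consider one block, with non-zero position $s$. Put $\ell(y)=\mathbb E[e^{L(2Uy-U^2)}]$. The posterior probability of $s=j$ is $\pi_j=\ell(y_j)/\sum_n\ell(y_n)$, where the sum runs over the block. The posterior mean reduces the expected loss in this block by its own expected squared norm, which is at most

$$
w^2\,\mathbb E\sum_j\pi_j^2=w^2\,\mathbb E[\pi_s].
$$

Assume again that $w\in\mathcal U$. The number of nulls in the block with $y_n\ge w$ is binomial with mean $\mu=e^{L\{1-w^2+o(1)\}}$. By Chernoff's bound, it is at least $\mu/2$ except with probability $e^{-\mu/8}$. Each such null has $\ell(y_n)\ge\mathbb P(U=w)e^{Lw^2}$. Thus, for $\rho\in[0,1]$,

$$
\mathbb E[\pi_s]\le e^{-\mu/8}+e^{-\rho L+o(L)}\,\mathbb E[\ell(y_s)^\rho].
$$

The first term is smaller than every power of $k/N$. For the second, we have $\ell(y)^\rho\le\sum_{u\in\mathcal U}e^{\rho L(2uy-u^2)}$, so a Gaussian integral gives

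$$
\mathbb E[\ell(y_s)^\rho]\le\sum_{u\in\mathcal U}e^{L\{2\rho w|u|-\rho(1-\rho)u^2\}}\le|\mathcal U|\,e^{L\rho(1+\rho)w^2}.
$$

Finally, $\max_{0\le\rho\le1}\{\rho-\rho(1+\rho)w^2\}=e_2$. This completes the proofs of Theorems 1–3. ∎

## IV. Comparison with Existing Estimators

In the low noise regime, the ML, separable Bayesian, and posterior mean estimators all have vanishing square error [1], [2]. The exponents reveal losses that this limit hides.

**Proposition 1.** Let $\sigma^2<u_{\min}^2/2$.

(a) Let $U$ be constant, $0<D<U^2$, and $k\to\infty$. Then $\limsup\{-(kL)^{-1}\log\mathbb P(\mathcal E>kD)\}$ is at most $E(D)/2$ for the posterior mean and ML estimators. It is at most $\{(v+1)/(2v)\}^2E(D)$ for the separable Bayesian estimator $\mathbb E[x_n\mid y_n]$.

(b) If $\mathcal U$ is finite, every separable estimator has mean square error at least $(N/k)^{-(v-1/v)^2/4-o(1)}$.

*Proof.* See Appendix D. ∎

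For constant $U$, a single firm thresholding function attains $E(D)$ for all $D\in(0,U^2)$, and thus has a strictly larger exponent than all three estimators.

Part (b) and Theorem 3(b) show that separable estimators lose a power of $N/k$ in mean square error when $v>(1+\sqrt\gamma)c$ and $d>v-1/v$. This agrees with the simulations in [1], in which the ML estimator overtakes the separable Bayesian estimator at high signal-to-noise ratio.

## V. Conclusions

The direct and converse theorems of [1] have been sharpened to matching exponents, with no restriction to small $\gamma$ and no gap in the noise level. At a fixed error level, the optimal exponents are governed by the energy of the non-zero elements whose observations fall below $\sqrt{2\sigma^2}$ in magnitude.

Three cases are not settled here: the boundary levels $V_{\min}$, $D_*$, and $V_{\max}$; the convergence rate of $\mathrm{mmse}$ between the two thresholds; and the intermediate speeds that occur for some continuous laws, when $I(D)=\infty$ but $E(D)=0$.

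## Appendix A. Proofs of Lemmas 2 and 3

*Lemma 2.* By (8), $\mathbb P(L(\omega^2-r^2)_+>a)\le e^{-Lr^2-a}$ for $a\ge0$. Integrating this tail gives, for $\rho\in[0,1)$,

$$
\mathbb E\big[e^{\rho L(\omega^2-r^2)_+}\big]\le1+\frac{\rho}{1-\rho}e^{-Lr^2}.
$$

The probability in the lemma is therefore at most $\exp\{-\rho Lz+\Lambda\rho/(1-\rho)\}$. Take $\rho=(1-\sqrt{\Lambda/(Lz)})_+$. ∎

*Lemma 3.* For fixed $\lambda$,

$$
\mathbb E\big[e^{|\lambda|\omega^2}1(|\omega|>1)\big]=O(e^{-L}/\sqrt L).
$$

Since $|f_{\rm H}(\omega)|\le|\omega|1(|\omega|>1)$, the nulls contribute $O(k/\sqrt L)$ to both $\mathbb E[\mathcal E]$ and $\log\mathbb E[e^{\lambda\mathcal E}]$.

At a non-zero element, the loss $\{U-f_{\rm H}(U+\omega)\}^2$ equals $U^2$ if $|U+\omega|\le1$, and is at most $\omega^2$ otherwise. It therefore converges in distribution to $V$. It is also bounded by $(1+|\omega|)^2$, each of whose exponential moments stays bounded as $L\to\infty$. Uniform integrability and the independence of the losses prove both claims. ∎

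## Appendix B. Proofs of Lemmas 4 and 5

*Lemma 4.* Condition on $\boldsymbol U$. Let $\mathbb Q$ be the law under which $(s_1,\dots,s_k)$ is drawn as before, but the elements with labels in $\mathcal B$ are omitted when $\boldsymbol y$ is generated. Then

$$
\frac{d\mathbb P}{d\mathbb Q}=\prod_{i\in\mathcal B}e^{L(2U_iy_{s_i}-U_i^2)}.
$$

On the event $\mathcal J=J$, this is at most $\prod_{i\in\mathcal B}e^{Lt^2-L(|U_i|-t)^2}$.

Let $F$ be the event $\mathcal J\setminus\mathcal B=J\setminus\mathcal B$. Both $F$ and $\mathcal T$ are determined by $\boldsymbol y$ and $(s_i)_{i\notin\mathcal B}$. Given these variables, $(s_i)_{i\in\mathcal B}$ is uniform under $\mathbb Q$ over at least $(N-k+1)^{|\mathcal B|}$ tuples. At most $K^{|\mathcal B|}$ of them have all their entries in $\mathcal T$. Hence

$$
\mathbb Q(F,\ H_i=1\ \forall i\in\mathcal B)\le\Big(\frac K{N-k+1}\Big)^{|\mathcal B|}\prod_{i\in J\setminus\mathcal B}p(U_i)\prod_{i\notin J}\{1-p(U_i)\}.
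$$

Multiplying by the bound on the likelihood ratio proves the lemma. ∎

*Lemma 5.* For a set $\mathcal A$ of labels, sum Lemma 4 over $J$ with $\mathcal B=\mathcal A\cap J$. This bounds the conditional probability that $H_i=1$ for all $i\in\mathcal A$ by $\prod_{i\in\mathcal A}\{1-p(U_i)+\xi(U_i)\}$. Labels whose factor exceeds one may first be removed from $\mathcal A$. Thus

$$
\mathbb P(H_i=1\ \forall i\in\mathcal A\mid\boldsymbol U)\le\prod_{i\in\mathcal A}h(U_i).\tag{19}
$$

A product bound of this kind can replace independence in Chernoff's argument [18]. By (14) and Markov's inequality,

$$
\mathbb P(\mathcal E\le kD)\le e^{\lambda kD}\,\mathbb E\prod_{i=1}^k\big\{e^{-\lambda W_i}+(1-e^{-\lambda W_i})H_i\big\}.
$$

The expanded product has non-negative coefficients, so (19) lets us replace each $H_i$ by $h(U_i)$. This gives (15).

Next, $\mathcal E\ge\sum_i\min\{W_i,D\}(1-H_i)$ always holds. It follows from (14) if $\mathcal E\le kD$, and is trivial otherwise. Taking expectations and using (19) gives (16).

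For (17), let $X=\sum_{i\in\mathcal J}H_i1(|U_i|\le R)$. For a label counted in this sum, Lemma 4 with $\mathcal B=\{i\}$ and (9) give

$$
\mathbb P(H_i=1\mid\boldsymbol U,\mathcal J)\le\xi(U_i)/p(U_i)\le\eta\sqrt L/C_R\to0.
$$

For large $L$, Markov's inequality shows that $R^2X+2Rk/L\le\delta k$ with conditional probability at least $1/2$, whatever the value of $(\boldsymbol U,\mathcal J)$.

Since $W_i\ge U_i^2-2R/L$ when $|U_i|\le R$, (14) shows that $\mathcal E\le kD$ implies $Z_R\le kD+R^2X+2Rk/L$. As $Z_R$ is a function of $(\boldsymbol U,\mathcal J)$, (17) follows. ∎

## Appendix C. Proof of Lemma 6

Assume $n=A+B\ge1$. The prior is exchangeable, and all arrangements of the values on the marked set have the same likelihood. Given $\mathcal G$, the set $S$ of marked positions with value $u'$ is therefore a uniform $A$-subset of the $n$ marked positions. The conditional variances add up to $\Delta^2AB/n\ge\frac12\Delta^2\min\{A,B\}$, which proves the first claim.

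On the marked set, write $\hat x_j=u+(u'-u)a_j$. The vector $\boldsymbol a$ is determined by $\mathcal G$, and

$$
\mathbb E\Big[\sum_{j\in S}|a_j|\ \Big|\ \mathcal G\Big]=\frac An\|\boldsymbol a\|_1\le\frac{A\|\boldsymbol a\|_2}{\sqrt n}.
$$

With conditional probability at least $1/2$, the sum is at most twice this bound. In that case,

$$
\frac{\mathcal E}{\Delta^2}\ge A-\frac{4A\|\boldsymbol a\|_2}{\sqrt n}+\|\boldsymbol a\|_2^2\ge A-\frac{4A^2}n.\qquad∎
$$

## Appendix D. Proof of Proposition 1

*Part (a).* Assume $U=v>1$ and put $\alpha=D/v^2$, so that $E(D)=\alpha(v-1)^2$. For small $\epsilon>0$, let $m=\lceil(\alpha/2+\epsilon)k\rceil$. Consider the event that

1. $y_{s_i}\le1$ for $i\le m$, and $y_{s_i}>1+\epsilon$ for $i>m$;
2. exactly $m$ nulls exceed $1+\epsilon$, and the other nulls are at most $1$;
3. $\sum_{n:y_n\le1}e^{2Lv(y_n-1)}\le5k$.

The probability of the first two conditions is at least

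$$
\mathbb P(v+\omega\le1)^m\,2^{-k}\binom{N-k}m\mathbb P(\omega>1+\epsilon)^m(1-e^{-L})^N\ge e^{-mL\{(v-1)^2+2\epsilon+\epsilon^2+o(1)\}}.
$$

Completing the square and using (8) gives $\mathbb E[e^{2Lv(\omega-1)}\mid\omega\le1]\le2e^{-L}$. The non-zero elements contribute at most $k$ to the sum in the third condition. By Markov's inequality, that condition has conditional probability at least $1/2$.

On this event, let $S'$ be the set of the $k$ positions above $1+\epsilon$. The ML estimate is $v\boldsymbol 1_{S'}$, with loss $2mv^2\ge k(D+2\epsilon v^2)$.

The posterior probability of a support $S$ is proportional to $\prod_{n\in S}e^{2Lv(y_n-1)}$. Hence the supports with $|S\setminus S'|=j$ have total posterior probability at most

$$
\binom kj\frac{(5k)^j}{j!}e^{-2Lv\epsilon j}\le\binom kje^{5k-2Lv\epsilon j}.
$$

For each $\delta>0$, the sum over $j\ge\delta k$ tends to zero. The posterior mean is thus within squared distance $o(k)$ of $v\boldsymbol 1_{S'}$, and its loss also exceeds $kD$. Letting $\epsilon\to0$ gives the bound $E(D)/2$.

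The separable Bayesian estimate is

$$
\frac{v}{1+(e^L-1)e^{-L(2vy_n-v^2)}}.
$$

It tends to zero uniformly on $y_n\le(v+1/v)/2-\epsilon$. The loss exceeds $kD$ if $\lceil(\alpha+\epsilon)k\rceil$ given non-zero elements are observed in this range. By (9), the exponent is at most $\alpha(v-1/v)^2/4$, which is the stated bound.

*Part (b).* Assume $v\in\mathcal U$. Apply the two-point argument behind (18) to the values $0$ and $v$ at each position. The mean square error of a separable estimator is then at least

$$
\frac{v^2}2\int\min\{(e^L-1)\phi(y),\ \mathbb P(U=v)\phi(y-v)\}\,dy .
$$

Applying (9) at $y=(v+1/v)/2$ completes the proof. ∎
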